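# Optimal Convergence Rates for the Adaptive Wavelet Uzawa Scheme — A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlke, Dahmen and Urban proved that their adaptive wavelet Uzawa scheme for well-posed saddle point problems reproduces any best $N$-term approximation rate $N^{-s}$ of the solution, provided $s$ lies below the compressibility index of the matrices involved. If matrix entries are available at unit cost and the data are presorted, accuracy $\varepsilon$ costs $O(\varepsilon^{-1/s})$ operations, sorting aside. We give a short, self-contained proof for the same scheme and the same range of $s$. Earlier proofs carry a sparsity quasi-norm through the computation. Here no such quantity is estimated for any computed vector. We show instead that the scheme applies matrices only near three fixed vectors, and that there the approximate matrix-vector product runs in linear time.

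**Key Words:** Saddle point problems, Uzawa iteration, wavelet bases, compressible matrices, best $N$-term approximation, optimal complexity.

## 1. Introduction.

Cohen, Dahmen and DeVore showed in [3] that an adaptive wavelet method for symmetric elliptic problems can match the rate of best $N$-term approximation at proportional cost. In [4] they reached indefinite problems through least squares formulations. A convergent adaptive Uzawa method for saddle point problems was given in [6]. Dahlke, Dahmen and Urban [5] then designed an Uzawa scheme with optimal rate and cost. Their main result, [5, Theorem 4.8], is the subject of this paper and appears below as Theorem 4.4. It assumes well-posedness, compressible matrices and a suitable step size. The work estimate also assumes access to the data and to the matrix entries.

The proof in [5] follows a pattern set in [3, 4], whose most streamlined account known to us is Stevenson's [9]. The cost of an approximate matrix-vector product is bounded in terms of a quasi-norm of the input, that of weak $\ell_\tau$ or of an approximation class. One must then show that this quasi-norm is stable under approximate products, coarsening and approximation of the data. For the Uzawa scheme one also needs a complexity estimate for the inner elliptic solver, whose right-hand side keeps changing. A coupled induction on the supports and quasi-norms of both unknowns completes the argument.

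We dispense with these stability estimates, the separate complexity estimate for the inner solver, and the coupled induction. Two observations take their place.

The first concerns a product with tolerance $\eta$ whose input lies within $O(\eta)$ of a fixed vector approximable at rate $s$. The deviation from that vector has to be multiplied only to a fixed *relative* accuracy. Hence the cost is linear in the length of the input, plus $O(1+\eta^{-1/s})$ (Lemma 4.2). The second is that every product in the scheme is of this kind, however deeply it is nested, and that three fixed vectors suffice. One stage of the scheme is therefore a bounded number of linear-time instructions, applied to an input which coarsening has made short.

Several ingredients are due to others. The algorithms come from [3, 4, 5], and the convergence proof is a shortened form of the one in [5]. Bounding a coarsened support by minimality, and deducing the approximability of the data from the matrix-vector routine, are standard; see [3, 9]. A cost bound of the shape of Lemma 4.2 is the "cost condition" of Rekatsinas and Stevenson [8, (1.1)], who also exploit fixed relative accuracy, in a different residual evaluation. The lemma could also be derived from the quasi-norm theory, using a perturbation estimate from [3] as is done for Galerkin iterates in [7]. Our contribution is its direct proof, together with the observation that it controls the whole nested iteration.

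Section 2 fixes the setting. Section 3 describes the scheme and proves convergence, and Section 4 contains the complexity analysis. No result on adaptive methods is used without proof.

## 2. Saddle Point Problems.

**2.1. The Setting.** Let $X,M$ be Hilbert spaces, and let $a$ and $b$ be bounded bilinear forms on $X\times X$ and $X\times M$. We assume that $b$ satisfies the inf-sup condition, and that $a$ is symmetric and is elliptic on $V:=\{v: b(v,q)=0 \text{ for all } q\in M\}$. For $f\in X'$ and $g\in M'$, the problem

$$a(u,v)+b(v,p)=\langle f,v\rangle\quad(v\in X),\qquad b(u,q)=\langle g,q\rangle\quad (q\in M) \tag{2.1.1}$$

then has a unique solution, which depends boundedly on the data [1].

**2.2. Wavelet Coordinates.** As in [5, Section 2.2], we use scaled wavelet bases that are Riesz bases of $X$ and of a space $\hat M$. Either $\hat M=M$, or $M$ is a closed subspace of finite codimension in $\hat M$, as for pressures with zero mean. In the latter case $b$, $g$ and $\|\cdot\|_M$ are extended to $\hat M$, with the second equation in (2.1.1) remaining valid. The coefficient sequences of $u$ and $p$ satisfy

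$$\mathbf A^\circ\mathbf u+\mathbf B^T\mathbf p=\mathbf f^\circ,\qquad \mathbf B\mathbf u=\mathbf g,\qquad \mathbf p\in\ell_{2,0}. \tag{2.2.1}$$

Here $\mathbf A^\circ$ and $\mathbf B$ are bounded on $\ell_2$, and $\ell_{2,0}$ consists of the coefficient sequences of elements of $M$. By the Riesz basis property, errors in $X$ and $M$ are equivalent to $\ell_2$-errors of the coefficients.

We write $\|\cdot\|$ for the $\ell_2$-norm and its operator norm. The *length* $\#\mathbf v$ is the number of nonzero entries of $\mathbf v$. The error of best $n$-term approximation is

$$\sigma_n(\mathbf v):=\min_{\#\mathbf w\le n}\|\mathbf v-\mathbf w\|,\qquad n\ge0 .$$

It is attained by keeping the $n$ entries of largest modulus. Being the distance to a set, it satisfies

$$\sigma_n(\mathbf v)\le\sigma_n(\mathbf z)+\|\mathbf v-\mathbf z\|. \tag{2.2.2}$$

Constants in $\lesssim$ and $O(\cdot)$ may depend on the problem, its solution, the rate $s$ and the fixed parameters of the scheme. They never depend on the target accuracy or on the stage of the computation.

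**2.3. The Schur Complement.** Fix $c\ge0$ such that

$$\mathbf A:=\mathbf A^\circ+c\,\mathbf B^T\mathbf B\ \ge\ c_A\,\mathbf{id}\qquad\text{for some } c_A>0 .$$

If $a$ is elliptic on $X$, then $c=0$ will do. In general every large $c$ works. Indeed, by the inf-sup condition each $\mathbf v$ is within $O(\|\mathbf B\mathbf v\|)$ of the coefficients of an element of $V$. Young's inequality then gives $\mathbf v^T\mathbf A^\circ\mathbf v\ge\alpha\|\mathbf v\|^2-C\|\mathbf B\mathbf v\|^2$ with $\alpha>0$.

With $\mathbf f:=\mathbf f^\circ+c\,\mathbf B^T\mathbf g$ we have $\mathbf A\mathbf u+\mathbf B^T\mathbf p=\mathbf f$. The Schur complement $\mathbf S:=\mathbf B\mathbf A^{-1}\mathbf B^T$ satisfies $\mathbf q^T\mathbf S\mathbf q\gtrsim\|\mathbf q\|^2$ on $\ell_{2,0}$, again by the inf-sup condition.

## 3. The Adaptive Uzawa Scheme.

**3.1. The Ideal Iteration.** Let $\mathbf R$ be the Gram matrix of the dual wavelet basis for the second unknown. We need only that it is bounded, symmetric, positive definite and boundedly invertible. The scheme imitates the iteration

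$$\mathbf A\mathbf u_i=\mathbf f-\mathbf B^T\mathbf p_{i-1},\qquad \mathbf p_i=\mathbf P\big(\mathbf p_{i-1}+\omega\mathbf R(\mathbf B\mathbf u_i-\mathbf g)\big).$$

Here $\mathbf P$ is either the identity or the correction of [5, Section 6.1]. The latter is a bounded projection onto $\ell_{2,0}$ which alters a fixed finite set of entries and costs $O(1+\#\mathbf v)$ operations on $\mathbf v$. In both cases $\mathbf P\mathbf p=\mathbf p$.

Put $\mathbf T:=\mathbf P(\mathbf{id}-\omega\mathbf R\mathbf S)$. The step size $\omega>0$ is required to satisfy

$$\|\mathbf T^i\|,\ \|\mathbf T^i\mathbf P\|\le\kappa\rho^i\quad(i\ge0)\qquad\text{for some }\kappa\ge1,\ 0<\rho<1. \tag{3.1.1}$$

REMARK 3.1. The analysis in [5] is based on the condition $\|\mathbf{id}-\omega\mathbf R\mathbf S\|<1$, which is the case $\mathbf P=\mathbf{id}$, $\kappa=1$. We allow (3.1.1) because that condition can fail for every $\omega$ when $\mathbf R\mathbf S$ is nonsymmetric or has a kernel.

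Condition (3.1.1) holds for all small $\omega$ whenever $\mathbf P$ and $\mathbf R\mathbf B$ map into $\ell_{2,0}$. This is automatic if $\hat M=M$, and it is the purpose of $\mathbf P$ and $\mathbf R$ otherwise. Indeed, $\mathbf R\mathbf S$ is then selfadjoint and coercive on $\ell_{2,0}$ for the equivalent inner product $\mathbf q^T\mathbf R^{-1}\mathbf q'$. For small $\omega$, therefore, $\mathbf T$ is a strict contraction of $\ell_{2,0}$ in an equivalent norm, and both $\mathbf T$ and $\mathbf P$ map into this space.

**3.2. The Routines.** Fix bounds $C_B\ge\|\mathbf B\|$ and $C_R\ge\|\mathbf R\|$. There are two basic routines, both acting on finitely supported vectors.

**NCOARSE**$[\eta,\mathbf v]$ keeps the $n$ largest entries of $\mathbf v$, where $n$ is minimal with $\sigma_n(\mathbf v)\le\eta$. It costs $O(1+\#\mathbf v)$ operations, sorting aside.

**APPLY**$[\eta,\mathbf C,\mathbf v]$ returns a finitely supported vector within $\eta$ of $\mathbf C\mathbf v$. Its realization is given in Section 4.1.

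For the data $\mathbf d\in\{\mathbf f^\circ,\mathbf g\}$, the call **NCOARSE**$[\eta,\mathbf d]$ returns a finitely supported vector within $\eta$ of $\mathbf d$. Its cost is governed by the following assumption from [5], which we state quantitatively.

*Assumption f.* Enough entries of the data have been computed and sorted beforehand that, for each tolerance $\eta$ in the run, **NCOARSE**$[\eta,\mathbf d]$ costs $O(1+n)$ operations whenever $\sigma_n(\mathbf d)\le\eta/2$.

By (2.2.2), it suffices to store a sorted array within $\eta/4$ of $\mathbf d$, together with its norm, and to cut it off with tolerance $3\eta/4$.

Two composite routines are

$$\begin{aligned}
\mathbf{APPLY}^*[\eta,\mathbf A,\mathbf v]&:=\mathbf{APPLY}[\tfrac\eta2,\mathbf A^\circ,\mathbf v]+\mathbf{APPLY}\big[\tfrac\eta4,c\mathbf B^T,\mathbf{APPLY}[\tfrac{\eta}{4cC_B},\mathbf B,\mathbf v]\big],\\
\mathbf{RHS}[\mathbf q,\eta]&:=\mathbf{NCOARSE}[\tfrac\eta3,\mathbf f^\circ]-\mathbf{APPLY}\big[\tfrac\eta3,\mathbf B^T,\mathbf q-c\,\mathbf{NCOARSE}[\tfrac{\eta}{3cC_B},\mathbf g]\big].
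\end{aligned}$$

Terms carrying the factor $c$ are omitted if $c=0$. By the triangle inequality, the outputs are within $\eta$ of $\mathbf A\mathbf v$ and of $\mathbf f-\mathbf B^T\mathbf q$, respectively.

The inner solver is the Richardson scheme of [4], on which the complexity analysis in [5] is also based. Fix $\bar\omega>0$, $\bar\rho\in(0,1)$ and $\bar K\in\mathbb N$ with

$$\|\mathbf{id}-\bar\omega\mathbf A\|\le\bar\rho,\qquad \bar\rho^{\bar K}+2\bar\omega\bar K\bar\rho^{\bar K-1}\le 1/10 .$$

**ELLSOLVE**$[\eta,\mathbf A,\mathbf v,\mathbf h]$ starts from a bound $\theta\ge\|\mathbf v-\mathbf A^{-1}\mathbf h\|$. While $\theta>\eta$ it repeats the following two steps, and then it returns $\mathbf v$.

(i) For $l=0,\dots,\bar K-1$, replace $\mathbf v$ by $\mathbf v+\bar\omega\big(\mathbf{NCOARSE}[\bar\rho^l\theta,\mathbf h]-\mathbf{APPLY}^*[\bar\rho^l\theta,\mathbf A,\mathbf v]\big)$.

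(ii) Replace $\mathbf v$ by $\mathbf{NCOARSE}[2\theta/5,\mathbf v]$, and $\theta$ by $\theta/2$.

By induction, the error after $l$ updates in (i) is at most $(\bar\rho^l+2\bar\omega l\bar\rho^{l-1})\theta$. After coarsening it is thus at most $\theta/10+2\theta/5=\theta/2$. Hence the output is within $\eta$ of $\mathbf A^{-1}\mathbf h$. Moreover, every iterate is within $O(\theta)$ of $\mathbf A^{-1}\mathbf h$, where $\theta$ is the initial bound.

For the outer iteration, fix positive numbers $\gamma_i$ with finite sum $\gamma$. Set

$$C_1:=\kappa\big(1+\omega(C_RC_B+2)\gamma\big),\qquad C_2:=C_BC_1/c_A,$$

and fix $K\in\mathbb N$ with

$$\rho^K\max\{C_1,\ C_2/\rho+\gamma_K\}\le1/10. \tag{3.2.1}$$

**ADV**$[\mathbf u_0,\mathbf p_0,\delta]$ computes, for $i=1,\dots,K$ and with $\eta_i:=\gamma_i\rho^i\delta$,

$$\begin{aligned}
\mathbf h_i&:=\mathbf{RHS}[\mathbf p_{i-1},c_A\eta_i/2],\\
\mathbf u_i&:=\mathbf{ELLSOLVE}[\eta_i/2,\mathbf A,\mathbf u_{i-1},\mathbf h_i]\quad\text{with }\theta=(1+2C_2+2\gamma)\delta,\\
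\mathbf g_i&:=\mathbf{APPLY}\big[\eta_i/2,\mathbf R,\mathbf{NCOARSE}[\eta_i/(2C_R),\mathbf g]\big],\\
\mathbf r_i&:=\mathbf{APPLY}\big[\eta_i/2,\mathbf R,\mathbf{APPLY}[\eta_i/(2C_R),\mathbf B,\mathbf u_i]\big],\\
\mathbf p_i&:=\mathbf P\big(\mathbf p_{i-1}+\omega(\mathbf r_i-\mathbf g_i)\big).
\end{aligned}$$

It returns $\mathbf{NCOARSE}[2\delta/5,\mathbf u_K]$ and $\mathbf{NCOARSE}[2\delta/5,\mathbf p_K]$. From now on $\mathbf u_i,\mathbf p_i$ denote these computed iterates.

Let $\delta_0:=c_L^{-1}(\|\mathbf f^\circ\|^2+\|\mathbf g\|^2)^{1/2}$, where $c_L^{-1}$ bounds the solution operator of (2.2.1). Thus $\|\mathbf u\|,\|\mathbf p\|\le\delta_0$.

**UZAWA**$^c[\varepsilon]$ starts from the pair $(\mathbf 0,\mathbf 0)$ and applies **ADV** to the current pair with $\delta=\delta_0,\delta_0/2,\delta_0/4,\dots$. It stops after the first call with $\delta/2\le\varepsilon$, whose result is $(\mathbf u(\varepsilon),\mathbf p(\varepsilon))$. We assume $0<\varepsilon<\delta_0$, since otherwise the zero pair is accurate enough.

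REMARK 3.2. For $\mathbf P=\mathbf{id}$ and $\kappa=1$ this is the scheme of [5, Section 3.2], with the initial bound $\theta$ made explicit. We have corrected three misprints: the argument of $\mathbf B$ in $\mathbf{APPLY}^*$, the argument of $\mathbf B^T$ in **RHS**, and the power of $c_L$ in $\delta_0$. The choice of $K$ in [5, (3.2.10)] satisfies (3.2.1) under the harmless normalizations $\gamma_i\le1$ and $C_B\ge c_A$.

**3.3. Convergence.** Besides the error reduction, we record where the intermediate iterates lie.

PROPOSITION 3.3. *Let the parameters be as above, and let $\|\mathbf u_0-\mathbf u\|\le\delta$ and $\|\mathbf p_0-\mathbf p\|\le\delta$. Then the following hold for* **ADV**$[\mathbf u_0,\mathbf p_0,\delta]$.

*(a) All $\mathbf p_i$ are within $O(\delta)$ of $\mathbf p$. All $\mathbf u_i$, and all iterates of the inner solver, are within $O(\delta)$ of $\mathbf u$.*

*(b) The errors of $\mathbf u_K$ and $\mathbf p_K$ are at most $\delta/10$, and those of the two outputs are at most $\delta/2$.*

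*Consequently the hypothesis holds in every call made by* **UZAWA**$^c$*, and the final errors are at most $\varepsilon$.*

**Proof:** We show by induction that, for $1\le i\le K$,

$$\|\mathbf p_i-\mathbf p\|\le C_1\rho^i\delta,\qquad \|\mathbf u_i-\mathbf u\|\le C_2\rho^{i-1}\delta+\eta_i. \tag{3.3.1}$$

The first bound also holds for $i=0$. Put

$$\mathbf y_i:=\mathbf A^{-1}(\mathbf f-\mathbf B^T\mathbf p_{i-1})=\mathbf u-\mathbf A^{-1}\mathbf B^T(\mathbf p_{i-1}-\mathbf p).$$

The bounds for index $i-1$ and the accuracy of **RHS** give

$$\|\mathbf u_{i-1}-\mathbf u\|\le(1+C_2+\gamma)\delta,\quad \|\mathbf u-\mathbf y_i\|\le C_2\rho^{i-1}\delta,\quad \|\mathbf y_i-\mathbf A^{-1}\mathbf h_i\|\le\eta_i/2. \tag{3.3.2}$$

So the bound $\theta$ passed to **ELLSOLVE** is valid. It follows that $\|\mathbf u_i-\mathbf y_i\|\le\eta_i$, which proves the second estimate in (3.3.1).

Next, $\mathbf r_i-\mathbf g_i$ is within $(C_RC_B+2)\eta_i$ of $\mathbf R(\mathbf B\mathbf y_i-\mathbf g)=-\mathbf R\mathbf S(\mathbf p_{i-1}-\mathbf p)$. Hence

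$$\mathbf p_i-\mathbf p=\mathbf T(\mathbf p_{i-1}-\mathbf p)+\mathbf P\mathbf d_i,\qquad \|\mathbf d_i\|\le\omega(C_RC_B+2)\gamma_i\rho^i\delta .$$

Unrolling this recursion and using (3.1.1), we obtain

$$\|\mathbf p_i-\mathbf p\|\le\kappa\rho^i\delta+\sum_{l=1}^i\kappa\rho^{i-l}\|\mathbf d_l\|\le C_1\rho^i\delta .$$

This proves (3.3.1). The inner iterates are within $O(\delta)$ of $\mathbf A^{-1}\mathbf h_i$, hence of $\mathbf u$ by (3.3.2), and (a) follows. Part (b) follows from (3.3.1), (3.2.1) and $\frac1{10}+\frac25=\frac12$. ∎

## 4. Complexity Analysis.

**4.1. Matrix Application Near a Fixed Vector.** For $s>0$, let $\mathcal A^s$ be the set of all $\mathbf z\in\ell_2$ with $\sup_{n\ge0}(n+1)^s\sigma_n(\mathbf z)<\infty$. It is a linear space, because $\sigma_{2n}(\mathbf y+\mathbf z)\le\sigma_n(\mathbf y)+\sigma_n(\mathbf z)$.

DEFINITION 4.1. *A bounded matrix $\mathbf C$ belongs to $\mathcal C_{s^*}$ if for each $0<s<s^*$ there are matrices $\mathbf C_j$ and positive numbers $\alpha_j,e_j$ $(j\ge0)$ such that $\mathbf C_j$ has at most $\alpha_j2^j$ nonzero entries in each row and column, and*

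$$\|\mathbf C-\mathbf C_j\|\le e_j,\qquad \sum_j\alpha_j<\infty,\qquad \sum_j2^{sj}e_j<\infty. \tag{4.1.1}$$

This is the class used in [3, 5]. It is closed under transposition and scalar multiplication. From now on $0<s<s^*$ is fixed, and **APPLY** uses approximants satisfying (4.1.1). Approximants for any larger exponent serve as well, so the scheme need not know $s$.

*Assumption C.* For each matrix $\mathbf C$ passed to **APPLY**, the nonzero entries in a column of $\mathbf C_j$ are available at unit cost each.

In [5] this assumption is displayed for $\mathbf A^\circ$ and $\mathbf B$, and is used for $\mathbf R$ as well. As there, we count sorting separately. This covers ordering entries by modulus and collecting contributions with equal index. Writing an entry counts as an operation, so the length of an output never exceeds its cost.

The routine **APPLY**$[\eta,\mathbf C,\mathbf v]$ is that of [3]; see also [2, Section 6]. Order the entries of $\mathbf v$ by decreasing modulus. For $j\ge 0$, let $\mathbf v^j$ consist of the entries whose rank lies in $(2^{j-1},2^j]$. Find the least $k\ge0$ with

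$$E_k:=\|\mathbf C\|\,\sigma_{2^k}(\mathbf v)+\sum_{j=0}^ke_{k-j}\|\mathbf v^j\|\le\eta, \tag{4.1.2}$$

and return $\mathbf w:=\sum_{j=0}^k\mathbf C_{k-j}\mathbf v^j$. The triangle inequality gives $\|\mathbf C\mathbf v-\mathbf w\|\le E_k\le\eta$. Any upper bound may be used in place of $\|\mathbf C\|$.

LEMMA 4.2. *Fix $\mathbf C\in\mathcal C_{s^*}$, $\mathbf z\in\mathcal A^s$ and $L>0$. For all $\eta>0$ and all finitely supported $\mathbf v$ with $\|\mathbf v-\mathbf z\|\le L\eta$, the output of* **APPLY**$[\eta,\mathbf C,\mathbf v]$ *has length*

$$O\big(1+\#\mathbf v+\eta^{-1/s}\big),$$

*uniformly in $\mathbf v$ and $\eta$. Under Assumption C, the number of operations other than sorting obeys the same bound.*

**Proof:** Let $\sigma_n(\mathbf z)\le\Gamma(n+1)^{-s}$ for all $n\ge0$. The slice $\mathbf v^j$ omits the $\lfloor2^{j-1}\rfloor$ largest entries of $\mathbf v$. Hence, by (2.2.2),

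$$\|\mathbf v^j\|\le\sigma_{\lfloor 2^{j-1}\rfloor}(\mathbf v)\le\Gamma2^{-s(j-1)}+L\eta .$$

Fix $r\ge0$ with $L\sum_{i\ge r}e_i\le1/2$. This number is independent of $\mathbf v$ and $\eta$. Let $m\ge0$ be minimal with $2^m\ge\#\mathbf v$. For $k\ge m+r$, the first term of $E_k$ vanishes, and so do the terms with $j>m$. Therefore

$$E_k\le\sum_{j=0}^me_{k-j}\big(\Gamma2^{-s(j-1)}+L\eta\big)\le 2^{-sk}\,2^s\Gamma\sum_{i\ge0}2^{si}e_i+\frac\eta2 .$$

Thus (4.1.2) holds once $2^k$ exceeds both $2^{m+r}$ and a fixed multiple of $\eta^{-1/s}$. The selected $k$ consequently satisfies $2^k\lesssim1+\#\mathbf v+\eta^{-1/s}$.

Forming $\mathbf w$ involves at most $\sum_{j\le k}\alpha_{k-j}2^{k-j}2^j\lesssim2^k$ products, which also bounds $\#\mathbf w$. Computing the slice norms and $E_0,\dots,E_k$ takes $O(\#\mathbf v+(k+1)^2)$ further operations. ∎

COROLLARY 4.3. *If $\mathbf C\in\mathcal C_{s^*}$ and $\mathbf z\in\mathcal A^s$ with $0<s<s^*$, then $\mathbf C\mathbf z\in\mathcal A^s$.*

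**Proof:** Apply the lemma to a best $n$-term approximation of $\mathbf z$, with $\eta=(n+1)^{-s}$ and $L=\Gamma$. The output has length $O(n+1)$ and lies within $(1+\|\mathbf C\|\Gamma)(n+1)^{-s}$ of $\mathbf C\mathbf z$. ∎

**4.2. The Main Result.** Let $u(\varepsilon)$ and $p(\varepsilon)$ be the functions with coefficients $\mathbf u(\varepsilon)$ and $\mathbf p(\varepsilon)$.

THEOREM 4.4 (Dahlke, Dahmen, Urban). *In the setting of Section 2, let $\mathbf A^\circ,\mathbf B,\mathbf R\in\mathcal C_{s^*}$, and let the parameters of* **UZAWA**$^c$ *be as in Section 3. Suppose that, for some $0<s<s^*$, the errors of best $N$-term wavelet approximation of $u$ in $\|\cdot\|_X$ and of $p$ in $\|\cdot\|_M$ are $O(N^{-s})$. Then, for $0<\varepsilon<\delta_0$, the outputs have errors $O(\varepsilon)$ and lengths $O(\varepsilon^{-1/s})$, and*

$$\|u-u(\varepsilon)\|_X\lesssim(\#\mathbf u(\varepsilon))^{-s},\qquad \|p-p(\varepsilon)\|_M\lesssim(\#\mathbf p(\varepsilon))^{-s}. \tag{4.2.1}$$

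*Under Assumptions f and C, the computation takes $O(\varepsilon^{-1/s})$ operations, plus $O(\varepsilon^{-1/s}\log(2+\varepsilon^{-1}))$ for sorting.*

**Proof:** By the Riesz basis property we may work in $\ell_2$, where the hypothesis reads $\mathbf u,\mathbf p\in\mathcal A^s$. Consider one call of **ADV**, with parameter $\delta$.

*Step 1: The outputs are short.* Let $\mathbf x$ stand for $\mathbf u$ or $\mathbf p$. Let $\tilde{\mathbf x}=\mathbf{NCOARSE}[2\delta/5,\mathbf x_K]$ be the corresponding output, and $n:=\#\tilde{\mathbf x}$. If $n\ge1$, then the minimality of $n$, (2.2.2) and Proposition 3.3(b) give

$$\tfrac25\delta<\sigma_{n-1}(\mathbf x_K)\le\sigma_{n-1}(\mathbf x)+\tfrac1{10}\delta .$$

Therefore

$$\|\mathbf x-\tilde{\mathbf x}\|\le\tfrac12\delta<\tfrac53\,\sigma_{n-1}(\mathbf x)\lesssim n^{-s}. \tag{4.2.2}$$

This proves (4.2.1), which is vacuous for $n=0$, and it shows that $n\lesssim\delta^{-1/s}$. The last call has $\varepsilon<\delta\le2\varepsilon$, so all assertions on errors and lengths follow. The inputs of a call are zero or are the outputs of the preceding call. Thus we also have

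$$\#\mathbf u_0+\#\mathbf p_0\lesssim\delta^{-1/s}. \tag{4.2.3}$$

*Step 2: Each instruction takes linear time.* By Corollary 4.3, the vectors $\mathbf g=\mathbf B\mathbf u$, $\mathbf f^\circ=\mathbf A^\circ\mathbf u+\mathbf B^T\mathbf p$ and $\mathbf p-c\mathbf g$ belong to $\mathcal A^s$.

Write out the call of **ADV**, including its inner solves, as a list of instructions. Each is a call of **APPLY** or **NCOARSE**, an application of $\mathbf P$, or a linear combination of two vectors. In each inner solve, the ratio of the initial bound to the target accuracy is independent of $\delta$. Hence the number of instructions is independent of $\delta$, and each tolerance is a fixed positive multiple of $\delta$.

Proposition 3.3(a) and the identity $\mathbf B\mathbf u=\mathbf g$ locate every vector passed to **APPLY**:

| Matrix | Vector to which it is applied | Within $O(\delta)$ of |
|---|---|---|
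| $\mathbf A^\circ$, $\mathbf B$ | an inner iterate $\mathbf v$, or $\mathbf u_i$ | $\mathbf u$ |
| $c\mathbf B^T$, $\mathbf R$ | the computed approximation of $\mathbf B\mathbf v$, $\mathbf B\mathbf u_i$ or $\mathbf g$ | $\mathbf g$ |
| $\mathbf B^T$ | $\mathbf p_{i-1}$ minus $c$ times the approximation of $\mathbf g$ | $\mathbf p-c\mathbf g$ |

So Lemma 4.2 applies to every product, with $\mathbf z$ one of these three vectors and $L$ independent of $\delta$. Each access to the data costs $O(1+\delta^{-1/s})$, by Assumption f and $\mathbf f^\circ,\mathbf g\in\mathcal A^s$. The remaining instructions take linear time by their definition. Since $\delta\le\delta_0$, every instruction therefore costs

$$O\big(\delta^{-1/s}+\text{total length of the computed vectors it reads}\big). \tag{4.2.4}$$

*Step 3: Summation.* Let $W_t$ be $\delta^{-1/s}+\#\mathbf u_0+\#\mathbf p_0$ plus the cost of the first $t$ instructions. Every computed vector available at that point has length at most $W_t$, so (4.2.4) gives $W_{t+1}\lesssim W_t$. By (4.2.3) we have $W_0\lesssim\delta^{-1/s}$. As the number of instructions is fixed, the whole call costs $O(\delta^{-1/s})$.

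The parameter $\delta$ is halved from call to call, and its last value exceeds $\varepsilon$. Summing the geometric series gives the total $O(\varepsilon^{-1/s})$. Finally, each instruction sorts a bounded number of lists, none longer than its cost. Sorting therefore adds at most a factor $O(\log(2+\varepsilon^{-1}))$. ∎

REMARK 4.5. The work estimate uses little about the inner solver. It holds for any solver of the required accuracy that performs a bounded number of the instructions in Step 2, with tolerances comparable to $\delta$, and whose products are calls of $\mathbf{APPLY}^*$ on vectors within $O(\delta)$ of $\mathbf A^{-1}\mathbf h_i$. The approximability of these auxiliary solutions never enters.
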